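\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bT}{\mathbb T}
\newcommand{\bX}{\mathbb X}
\newcommand{\bF}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
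\newcommand{\fh}{\mathfrak h}
\newcommand{\lmin}{\underline{\ell}}
\newcommand{\lmax}{\overline{\ell}}
\newcommand{\clip}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp convergence rates for the deep Kolmogorov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep Kolmogorov method fits a neural network to Monte Carlo samples of the
Feynman--Kac formula. We sharpen its error analysis for the heat equation in $d$
space dimensions, due to C\^{\i}mpean, Do, Gonon, Jentzen, and Popescu. Under
their hypotheses, we replace their approximation term $w^{-2/(d+5)}$ by
$(w^2L^2\ln w)^{-10/d}$ once the width $w$ and the depth $L$ exceed a constant,
and we show that this order is exact. If the output is clipped after training,
the sampling term is, up to logarithms, the number of parameters times the depth
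divided by the number of sample points. We then study $M_1$ sample points with
$M_2$ Monte Carlo samples each. Up to logarithms, no estimator based on these
data has a worst-case mean squared error below
$(M_1M_2)^{-10/(d+8)}+M_1^{-10/(d+2)}$. Minimizers of the unchanged loss over a
multilevel ReLU architecture attain this rate for all $M_2$ if $d\ge9$, and for
bounded $M_2$ if $d\ge3$. The results extend to a full scale of smoothness
classes that includes discontinuous terminal conditions.
\end{abstract}

\tableofcontents

\section{Introduction}

The deep Kolmogorov method (DKM) of Beck et al.\ \cite{Beck} turns a linear
parabolic partial differential equation (PDE) into a least squares problem for an
artificial neural network (ANN). For $C^2$-solutions of the heat equation,
C\^{\i}mpean, Do, Gonon, Jentzen, and Popescu \cite[Theorem 1.2]{CDGJP} bound the
space-time mean squared error of the DKM by
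\begin{equation}\label{eq:old}
(R+\lmax)^{cL}M_1^{-1/2}+c\,\lmin^{-2/(d+5)}+c\Opt(\vartheta).
\end{equation}
Here $L$ is the depth of the ANN, $\lmin$ and $\lmax$ are its smallest and
largest hidden widths, $R$ bounds its parameters, $M_1$ is the number of sample
points, and $\Opt(\vartheta)$ is the optimization error.

This article improves the first two terms of \eqref{eq:old} and determines how far
they can be improved. The gain comes from the equation. An oscillation of the
terminal condition at spatial scale $h$ survives only for a time of order $h^2$.
In this time layer it has about $h^{-d}$ degrees of freedom, and the Monte Carlo
samples there have a variance of order $h^2$. Estimates for general
$C^2$-functions of $d+1$ variables see none of these effects.

As in \cite{CDGJP}, the optimization error remains a term of the estimate, and the
constants depend on $d$.

\subsection{Fully connected and multilevel ANNs}

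For $y\in\R$ and $b\in[0,\infty]$ we write $y_+=\max\{y,0\}$ and
$\clip{y}{b}=\max\{-b,\min\{y,b\}\}$.

\begin{definition}[ANNs]\label{def:ann}
An \emph{architecture} of depth $L\ge2$ is a vector
$\ell=(\ell_0,\dots,\ell_L)\in\{d+1\}\times\N^{L-1}\times\{1\}$. We put
\[
\textstyle\fd(\ell)=\sum_{k=1}^L\ell_k(\ell_{k-1}+1),\qquad
\lmin=\min_{0<k<L}\ell_k,\qquad \lmax=\max_{0<k<L}\ell_k .
\]
A vector $\theta\in\R^{\fd(\ell)}$ lists the coefficients of affine maps
$A_k\colon\R^{\ell_{k-1}}\to\R^{\ell_k}$. Its realization is
$\cN^\ell_\theta=A_L\circ(\cdot)_+\circ A_{L-1}\circ\dots\circ(\cdot)_+\circ A_1$,
where $(\cdot)_+$ acts componentwise.
\end{definition}

These are the ANNs of \cite{CDGJP}. Our second result concerns sums of such ANNs
in which the wider summands act only near the terminal time $T$.

\begin{definition}[Multilevel ANNs]\label{def:multi}
Let $s\ge0$, $\eta\in(0,1)$, $\gamma\in\N$, $M=(M_1,M_2)\in\N^2$. Let $J\in\N_0$
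be maximal with
\begin{equation}\label{eq:J}
2^J\le\min\bigl\{(M_1M_2)^{1/(2s+d)},\,M_1^{1/(d+2)}\bigr\}.
\end{equation}
For $0\le j\le J$ let $\ell^j$ be the architecture with $\gamma$ hidden layers of
width $\gamma\lceil2^{(jd+(J-j)\eta)/2}\rceil$. For
$\theta=(\theta_0,\dots,\theta_J)\in\prod_j\R^{\fd(\ell^j)}$ put
\begin{equation}\label{eq:multi}
\cM_\theta(t,x)=\sum_{j=0}^J\clip{\cN^{\ell^j}_{\theta_j}(t,x)}{\gamma b_j(t)},
\qquad\text{where}\qquad b_j(t)=2^{-js}\bigl(2-4^j(T-t)/T\bigr)_+ .
\end{equation}
\end{definition}

Since $\clip yb=(y+b)_+-(y-b)_+-b$ for finite $b$, the function $\cM_\theta$ is
itself a ReLU network, with some of its weights held fixed.

\subsection{Sharp error analysis for the deep Kolmogorov method}

The following setting is in force throughout the article.

\begin{setting}\label{setting}
Let $T>0$, $d\in\N$, let $D\subseteq\R^d$ be non-empty, open, and bounded, let
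$Q=[0,T]\times D$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$. For $m\in\N$ let
$\bT_m$ be uniform on $[0,T]$, let $\bX_m$ be uniform on $D$, and let $W^m$ be a
standard Brownian motion in $\R^d$, all independent. Put $Z_m=(\bT_m,\bX_m)$.
Given $u\colon[0,T]\times\R^d\to\R$ and $M\in\N^2$, put
\[
Y_{m,n}=u\bigl(T,\bX_m+W^{mM_2+n}_{T-\bT_m}\bigr),\qquad
\bF(f)=\frac1{M_1}\sum_{m=1}^{M_1}\Bigl|f(Z_m)-\frac1{M_2}\sum_{n=1}^{M_2}Y_{m,n}\Bigr|^2 .
\]
The optimization error of a $\Theta$-valued random variable $\vartheta$ for a
family $(f_\theta)_{\theta\in\Theta}$ is
\[
\textstyle\Opt(\vartheta)=\E\bigl[\bF(f_\vartheta)-\inf_{\theta\in\Theta}\bF(f_\theta)\bigr].
\]
An \emph{estimator} is an $L^2(Q)$-valued measurable function of
$(Z_m,Y_{m,n})_{m\le M_1,\,n\le M_2}$ and of an independent random seed.
\end{setting}

As in \cite{CDGJP}, the space $C^2([0,T]\times\R^d)$ consists of restrictions of
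$C^2$-functions on $\R^{d+1}$.

\begin{theorem}\label{thm:main}
Let $u\in C^2([0,T]\times\R^d)$ grow at most polynomially and satisfy
\begin{equation}\label{eq:heat}
\partial_tu+\tfrac12\Delta_xu=0\qquad\text{on }(0,T)\times\R^d .
\end{equation}
Then there is $c\in[3,\infty)$ with the following property. For all
$R\in[c,\infty)$, $B\in[c,\infty]$, $M\in\N^2$, every architecture $\ell$ of any
depth $L\ge2$, and every random variable $\vartheta$ with values in
$\Theta=[-R,R]^{\fd(\ell)}$,
\begin{equation}\label{eq:main}
\begin{split}
\E\bigl\|u-\clip{\cN^\ell_\vartheta}{B}\bigr\|_Q^2
&\le c\,\fd(\ell)L\ln(R+\lmax)
\biggl[\frac{\min\{B,(R+\lmax)^{cL}\}^2}{M_1}+\frac{(\ln(eM_1))^c}{M_1M_2}\biggr]\\
&\quad+c\,\fa(\ell)+c\Opt(\vartheta).
\end{split}
\end{equation}
Here $\Opt$ refers to the unclipped family $(\cN^\ell_\theta)_{\theta\in\Theta}$, and
\[
\fa(\ell)=\begin{cases}(\lmin^2L^2\ln\lmin)^{-10/d}&\text{if }\min\{\lmin,L\}\ge c,\\
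\lmin^{-4/(d+1)}&\text{otherwise.}\end{cases}
\]
\end{theorem}

The hypotheses, the loss, and the optimization error are those of
\cite[Theorem 1.2]{CDGJP}. We comment on three features of \eqref{eq:main}.
\begin{enumerate}[(i)]
\item For $B=\infty$ there is no clipping, and \eqref{eq:main} implies
\eqref{eq:old} for every architecture.
\item For $B=c$ the trained output is clipped once, and the factor
$(R+\lmax)^{cL}$ disappears. With fixed large $R$ and $L$ and widths of order
$M_1^{d/(2d+20)}$, the error is at most of order $M_1^{-10/(d+10)}$, up to
logarithms and the optimization error.
\item For equal hidden widths and fixed $R$, the order
$(\lmin^2L^2\ln\lmin)^{-10/d}$ is exact, logarithm included, even if the constant
may depend on $u$ (Proposition~\ref{prop:applow}).
\end{enumerate}

The next theorem addresses the best possible dependence on the sample sizes. Put
\[
\rho_s(M)=(M_1M_2)^{-1}+(M_1M_2)^{-\frac{2s+2}{2s+d}}+M_1^{-\frac{2s+2}{d+2}} .
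\]

\begin{theorem}\label{thm:minimax}
Let $\cC$ be the set of solutions $u\in C^2([0,T]\times\R^d)$ of \eqref{eq:heat}
with $|u(t,x)|\le1+\|x\|$ whose first and second partial derivatives are bounded
by $1$.
\begin{enumerate}[(i)]
\item Let $s=4$, $\eta\in(0,1)$, and let $\gamma\in\N$ be sufficiently large. Then
there is $c<\infty$ such that for all $u\in\cC$, $M\in\N^2$, $R\ge1$, and every
random variable $\vartheta$ with values in $\Theta=\prod_j[-R,R]^{\fd(\ell^j)}$,
\[
\E\|u-\cM_\vartheta\|_Q^2\le c\,(\ln(eRM_1))^5\bigl[\rho_4(M)+M_1^{\eta-1}\bigr]+c\Opt(\vartheta),
\]
where $\Opt$ refers to $(\cM_\theta)_{\theta\in\Theta}$.
\item There is $c\in(0,\infty)$ such that for all $M\in\N^2$ and every estimator
$\hat u$,
\[
\sup_{u\in\cC}\E\|u-\hat u\|_Q^2\ge c^{-1}(\ln(eM_1M_2))^{-c}\rho_4(M).
\]
\end{enumerate}
\end{theorem}

For $d\ge9$ and small $\eta$ we have $M_1^{\eta-1}\le\rho_4(M)$. Up to powers of
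$\ln(eM_1M_2)$, the minimax error is then
\[
(M_1M_2)^{-10/(d+8)}+M_1^{-10/(d+2)},
\]
and minimizers of the DKM loss over multilevel ANNs attain it. In particular,
increasing $M_2$ improves the rate until $M_2\approx M_1^{6/(d+2)}$ and no
further. In \eqref{eq:old}, by contrast, $M_2$ enters only through the
optimization error. The two bounds also match for $3\le d\le8$ and bounded $M_2$.
In the remaining cases they differ by the summand $M_1^{\eta-1}$, which we have
not removed.

Both theorems are derived from results for a scale of classes $\cU_s$, $s\ge0$,
in which $C^2$-solutions have smoothness $s=4$; see Theorems~\ref{thm:plain},
\ref{thm:multi}, and~\ref{thm:low}. The case $s=0$ covers every measurable
terminal condition of polynomial growth.

\subsection{Literature review}

The closest work is \cite{CDGJP}. Its authors suggest that the methods of
Schmidt-Hieber \cite{SH} may give the order $M_1^{-1}$ in the sampling term.
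Empirical risk minimization for Kolmogorov PDEs at a fixed time is analysed in
\cite{BGJ,XW,Gonon}. Those works obtain polynomial dependence on $d$ under
structural assumptions on the terminal condition, a question we do not treat. The
choice of the number of inner samples in parametric least squares Monte Carlo is
studied in \cite{ALL}.

For H\"older classes, Nagler \cite{Nagler} determined the exact approximation
order of ReLU networks with bounded parameters, following, among others,
\cite{Lu,Yang}. Shallow networks are treated by Yang and Zhou \cite{YZ}. We use
both results as tools. Applied directly to $u$ as a $C^2$-function of $d+1$
variables, the approximation and regression theory of \cite{Nagler,SH} offers the
squared errors $(w^2L^2\ln w)^{-4/(d+1)}$ at width $w$ and $M_1^{-4/(d+5)}$. The
anisotropic rate of \cite{SN} for two time and four space derivatives is
$M_1^{-8/(d+10)}$. Theorems~\ref{thm:main} and~\ref{thm:minimax} give larger
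exponents in every dimension.

Several ideas below have precedents. The improved nonlinear approximability of
solutions of the heat equation is known from Besov regularity theory
\cite{AG,DS}, and geometrically graded time meshes are classical \cite{SS}. Oko,
Akiyama, and Suzuki \cite{OAS} use networks of different sizes on dyadic time
intervals in diffusion models. The square of their Wasserstein rate has the
exponent $(2s+2)/(2s+d)$ that appears in $\rho_s$. Our sampling estimates use the
offset argument of \cite{LRS} and a level set argument related to the small-ball
method \cite{Men}. The lower bounds use Assouad's method \cite{Tsy} and a
pigeonhole argument of Bloch and P\'olya \cite{BP}. To our knowledge, the exact
ANN approximation order for solutions of the heat equation and the matching bounds
in $(M_1,M_2)$ are new.

\subsection{Structure of this article}

Section~\ref{sec:ann} collects covering estimates and rules for combining ANNs.
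Section~\ref{sec:app} decomposes solutions into parabolic scales and approximates
each scale. Section~\ref{sec:dkm} proves the upper bounds for the DKM, and
Section~\ref{sec:low} proves the lower bounds.

We write $a\lesssim b$ for $a\le Cb$. Constants $C$ may depend on $T,d,D$, on the
class parameters $s,q,K$ introduced below, and on fixed auxiliary parameters such
as $\eta$, $\gamma$, or an order of differentiation. They do not depend on
$u\in\cU_s$, $M$, $R$, $B$, $\ell$, $\vartheta$, or a level $j$.

\section{Covering estimates and a calculus for ANNs}\label{sec:ann}

This section contains two elementary lemmas. Lemma~\ref{lem:cover} is used for the
sampling error and for the lower approximation bound. Lemma~\ref{lem:calc} is used
to assemble the approximating ANNs.

\subsection{Covering estimates for realization functions}

Let $\cF$ be a set of bounded Borel functions on $Q$ and let $S\subseteq Q$. We
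denote by $H_S(\cF,\varepsilon)$ the logarithm of the least number of bounded Borel
functions such that every $f\in\cF$ is within $\varepsilon$ of one of them,
uniformly on $S$. We put
\[
H=H_Q,\qquad \cI(\cF)=\int_0^\infty\varepsilon H(\cF,\varepsilon)\dd\varepsilon .
\]
The next proof repeats the a priori estimates of \cite[Section 2]{CDGJP} in the
form we need.

\begin{lemma}\label{lem:cover}
There is $C$ such that the following holds for all $R\ge1$ and all architectures
$\ell$, with $\Gamma=(R+\lmax)^{CL}$ and
$\cF=\{\cN^\ell_\theta\colon\theta\in[-R,R]^{\fd(\ell)}\}$. The elements of $\cF$
are bounded by $\Gamma$ on $Q$, and
\begin{equation}\label{eq:cover}
H(\cF,\varepsilon)\le\fd(\ell)\ln(1+\Gamma/\varepsilon).
\end{equation}
If $0<\bar b<\infty$ and $b\colon Q\to[0,\bar b]$ is Borel, then $\clip{\cF}{b}$
also satisfies \eqref{eq:cover}, and
$\cI(\clip{\cF}{b})\le\bar b^2\,\fd(\ell)\ln(e+\Gamma/\bar b)$.
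\end{lemma}

\begin{proof}
Put $G=R(\lmax+d+2)$ and $a=\max\{1,\sup_{y\in Q}\|y\|_\infty\}$. By induction on
$k$, the outputs of the $k$-th affine map are bounded by $aG^k$ on $Q$. They change
by at most $kaG^k\|\theta-\theta'\|_\infty/R$ when $\theta$ is replaced by
$\theta'$. Choose $C$ with $LaG^L\le\Gamma$. Covering $[-R,R]$ by
$\lceil\Gamma/\varepsilon\rceil$ intervals of radius $R\varepsilon/\Gamma$ gives
\eqref{eq:cover}.

Clipping is $1$-Lipschitz, and $H(\clip{\cF}{b},\varepsilon)=0$ for
$\varepsilon\ge\bar b$. For smaller $\varepsilon$ use
$\ln(1+\Gamma/\varepsilon)\le\ln(1+\Gamma/\bar b)+\ln(\bar b/\varepsilon)$ and
integrate.
\end{proof}

\subsection{Compositions and sums of ANNs with bounded parameters}

Let $\mathbf N(w,l)$ be the set of maps realized by ReLU networks with at most $l$
hidden layers, hidden widths at most $w$, and all parameters in $[-1,1]$. Input and
output dimensions will always be bounded in terms of $d$. A map \emph{has size}
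$O(w,l)$ if it lies in $\mathbf N(Cw,Cl)$. For integers $w,l\ge2$ put
\[
\nu(w,l)=w^2l^2\ln w .
\]

\begin{lemma}\label{lem:calc}
Let $w,l\ge2$ be integers. The constants in the following conclusions depend only
on $d$ and on the constants in the hypotheses.
\begin{enumerate}[(a)]
\item Compositions, tuples, and sums of boundedly many maps of size $O(w,l)$ have
size $O(w,l)$.
\item Affine maps with coefficients bounded by $C\nu(w,l)^C$ have size $O(w,l)$.
\item Let $k_1,\dots,k_N\in[1,\infty)$ satisfy $\sum_i1/k_i\le C$ and
$N\le C\max\{w,l\}$. Then there are integers $w_i,l_i\ge2$ with
$\nu(w_i,l_i)\ge\nu(w,l)/k_i^3$ such that $\sum_if_i$ has size $O(w,l)$ whenever
each real-valued $f_i$ has size $O(w_i,l_i)$.
\item If $\lmin\ge w$ and $L-1\ge l$, then each $f\colon\R^{d+1}\to\R$ in
$\mathbf N(w,l)$ equals $\cN^\ell_\theta$ for some $\theta\in[-1,1]^{\fd(\ell)}$.
\end{enumerate}
\end{lemma}

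\begin{proof}
The identity $y=y_+-(-y)_+$ passes a value through a hidden layer with weights
$\pm1$. Such layers let us lengthen a network, and let us join networks without
multiplying their weight matrices or adding their biases. Together with padding by
zeros, this gives (a) and (d).

For (b), let $|\lambda|\le w^k$. Take $w$ copies of each of
$(\pm\lambda w^{-k}y)_+$ as the first hidden layer. In each further hidden layer
take $w$ copies of the sum over each of the two groups. After $k$ hidden layers the
difference of the two sums is $\lambda y$. Thus $y\mapsto\lambda y$ lies in
$\mathbf N(2w,k)$. Since $\nu(w,l)\le w^{4l}$, assertion (b) follows from (a).

For (c), suppose first that $w\ge l$. Take $w_i=1+\lceil w/k_i\rceil$ and $l_i=l$,
and place the networks side by side. We have $\sum_iw_i\lesssim w$, and
$\ln w_i\ge\ln(1+w/k_i)\ge(\ln w)/k_i$ by concavity. If $w<l$, take $w_i=w$ and
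$l_i=1+\lceil l/k_i\rceil$, so that $\sum_il_i\lesssim l$. Evaluate the networks
one after another, carrying the input and the partial sum in boundedly many extra
neurons.
\end{proof}

\section{Error estimates for ANN approximations of solutions of heat PDEs}
\label{sec:app}

The main result of this section is Theorem~\ref{thm:app}. Its proof combines the
decomposition in Lemma~\ref{lem:dec} with the approximation of a single scale in
Lemma~\ref{lem:level}.

\subsection{Decomposition into parabolic scales}

Fix a closed cube $I\supseteq D$, and let $I^+$ be its closed $1$-neighbourhood in
the maximum norm. Write $W=W^1$ and $u_g(t,x)=\E[g(x+W_{T-t})]$.

\begin{definition}\label{def:class}
Fix $s\ge0$ and $q,K\ge1$. Put $\sigma=\min\{s,1\}$ and
$\fm=\max\{1,\lceil s/2\rceil\}$. The class $\cU_s$ consists of all $u=u_g$ for
which $g\colon\R^d\to\R$ is Borel and
\begin{align}
|g(x)|&\le K(1+\|x\|)^q&&(x\in\R^d),\label{eq:U1}\\
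|g(x)-g(y)|&\le K\|x-y\|^\sigma&&(x,y\in I^+,\ x\ne y),\label{eq:U2}\\
\Bigl|\sum_{i=0}^{\fm}(-1)^i\binom{\fm}{i}u(t-i\delta,x)\Bigr|&\le K\delta^{s/2}
&&(x\in I^+,\ 0<\fm\delta\le t\le T).\label{eq:U3}
\end{align}
\end{definition}

For suitable $q$ and $K$, every Borel function $g$ of polynomial growth gives
$u_g\in\cU_0$, and every Lipschitz function gives $u_g\in\cU_1$. A function $u$ as
in Theorem~\ref{thm:main} equals $u_{u(T,\cdot)}$ by the Feynman--Kac formula
\cite[Lemma 4.3]{CDGJP}. It is locally Lipschitz, and its second time differences
are $O(\delta^2)$ on compact sets. Hence
\begin{equation}\label{eq:four}
u\in\cU_4\ \text{ for suitable }q,K,\qquad\text{and}\qquad
\cC\subseteq\cU_4\ \text{ for }q=1,\ K=\sqrt d .
\end{equation}
We use the reversed time $\tau=T-t$ and put $\tau_j=4^{-j}T$.

\begin{lemma}\label{lem:dec}
Let $u\in\cU_s$ and $v(\tau,x)=u(T-\tau,x)$. There are smooth functions $v_j$,
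$j\in\N_0$, on $[0,T]\times I$ such that $v_j=0$ for $\tau>\tau_j$ and, for all
$k,J\in\N_0$ and $\alpha\in\N_0^d$,
\begin{equation}\label{eq:dec}
|\partial_\tau^k\partial_x^\alpha v_j|\le C_{k,\alpha}2^{j(2k+|\alpha|-s)},\qquad
\Bigl|v-\sum_{j=0}^Jv_j\Bigr|\lesssim2^{-Js}\one_{\{\tau\le\tau_J\}} .
\end{equation}
\end{lemma}

\begin{proof}
The formula $v(\tau,x)=\E[g(x+W_\tau)]$ defines $v$ for all $\tau\ge0$. For
$\tau>0$ it is a smooth solution of $\partial_\tau v=\frac12\Delta v$. Every smooth
solution $f$ obeys the interior estimate \cite[Section 2.3.3, Theorem 9]{Evans}
\begin{equation}\label{eq:interior}
|\partial_\tau^k\partial_x^\alpha f(\tau,x)|\le C_{k,\alpha}\varrho^{-2k-|\alpha|}
\sup\{|f(\tau',x')|\colon\tau-\varrho^2\le\tau'\le\tau,\ \|x'-x\|\le\varrho\}.
\end{equation}
Put $\delta_j=\tau_j/(4\fm+9)$. Let $S_j$ be the shift
$(S_jf)(\tau,x)=f(\tau+\delta_j,x)$, and let $z_j=(1-S_j)^{\fm}v$. By
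\eqref{eq:U3} we have $|z_j|\lesssim2^{-js}$ on $[0,(3\fm+9)\delta_j]\times I^+$.
The function $z_j$ solves the same equation as $v$. Thus \eqref{eq:interior} with
$\varrho=2^{-j-1}\min\{1,\sqrt{\delta_0}\}$ gives
\begin{equation}\label{eq:z}
|\partial_\tau^k\partial_x^\alpha z_j|\le C_{k,\alpha}2^{j(2k+|\alpha|-s)}
\qquad\text{on }[\delta_j,(3\fm+8)\delta_j]\times I .
\end{equation}
Choose a smooth $\chi\colon\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$
on $[2,\infty)$. Put $\chi_j(\tau)=\chi(\tau/\delta_j)$ and
\[
v_0=v-\chi_0z_0,\qquad v_j=\chi_{j-1}z_{j-1}-\chi_jz_j\quad(j\ge1).
\]
Then $v-\sum_{j\le J}v_j=\chi_Jz_J$, which proves the second estimate. For
$j\ge1$ the function $v_j$ vanishes when $\tau\ge8\delta_j$, and
$8\delta_j\le\tau_j$.

Since $S_{j-1}=S_j^4$, we have $z_{j-1}=(1+S_j+S_j^2+S_j^3)^{\fm}z_j$. So, with
coefficients $c_i$ depending only on $\fm$,
\[
v_j=\chi_{j-1}\sum_{i=1}^{3\fm}c_iS_j^iz_j+(\chi_{j-1}-\chi_j)z_j .
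\]
The right side involves $z_j$ only at times in $[\delta_j,(3\fm+8)\delta_j]$.
Hence \eqref{eq:z} and the Leibniz rule give the first estimate for $j\ge1$.
Finally, $v_0=(1-\chi_0)v+\chi_0(v-z_0)$ involves $v$ only at times in
$[\delta_0,T]$. There \eqref{eq:U1} and \eqref{eq:interior} bound all derivatives
of $v$.
\end{proof}

From now on $u_j(t,x)=v_j(T-t,x)$, and $B_0\ge1$ is a constant with
$|v_j|\le B_02^{-js}$. With $b_j$ from \eqref{eq:multi}, Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:tail}
|u_j|\le B_0b_j\ \text{ on }Q,\qquad
\Bigl\|u-\sum_{j=0}^Ju_j\Bigr\|_Q\lesssim2^{-J(s+1)} .
\end{equation}

\subsection{Error estimates for deep ANN approximations}

We use the following result for general smooth functions.

\begin{prop}[{Nagler \cite[Theorem 3.1]{Nagler}}]\label{prop:nagler}
For $r,k\in\N$ there is $C$ with the following property. Let
$f\colon[0,1]^k\to\R$ have all partial derivatives of order at most $r-1$ bounded
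by $1$, and let those of order $r-1$ be $1$-Lipschitz in the maximum norm. Then for
all integers $w,l\ge2$ there is $\Psi\in\mathbf N(Cw,Cl)$ with
$\sup_{[0,1]^k}|f-\Psi|\le C\nu(w,l)^{-r/k}$.
\end{prop}

Rescaling by Lemma~\ref{lem:calc}(a),(b) gives the following form. If $f$ is
defined on a fixed cube in $\R^k$ and $\|f\|_{C^r}\le A\le C\nu(w,l)^C$, then some
$\Psi$ of size $O(w,l)$ satisfies, on that cube,
\begin{equation}\label{eq:nagler}
|f-\Psi|\lesssim A\,\nu(w,l)^{-r/k}.
\end{equation}

\begin{lemma}\label{lem:level}
Fix $\beta>0$. Let $u\in\cU_s$, $j\in\N_0$, and let $w,l\ge2$ be integers with
$\lambda:=2^{-jd}\nu(w,l)\ge1$. Then there is $\Psi$ of size $O(w,l)$ such that
for all $B\in[B_0,\infty)$
\[
\|u_j-\clip{\Psi}{Bb_j}\|_Q\lesssim2^{-j(s+1)}\lambda^{-\beta}.
\]
Moreover, $\clip{\Psi}{B_0b_j}$ has size $O(w,l)$.
\end{lemma}

\begin{proof}
Fix an integer $r\ge6d(\beta+1)$ and put $\bar\tau=\min\{2\tau_j,T\}$. Let
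$P_i(y)=\cos(i\arccos(2y-1))$ be the Chebyshev polynomials on $[0,1]$. On
$[0,\bar\tau]\times I$ we expand
\[
2^{js}v_j(\tau,x)=\sum_{i\ge0}f_i(x)P_i(\tau/\bar\tau).
\]
The $f_i(x)$ are the cosine coefficients of the smooth periodic function
$y\mapsto2^{js}v_j(\bar\tau(1+\cos y)/2,x)$. By \eqref{eq:dec} and integration by
parts in $y$,
\[
|\partial^\alpha f_i|\lesssim2^{j|\alpha|}(1+i)^{-r-1}\qquad(|\alpha|\le r).
\]
Put $k=\lceil\lambda^{1/6}\rceil$. The terms with $i\ge k$ contribute
$O(\lambda^{-r/6})$.

Since $\lambda\le\max\{w,l\}^5$, we have $k\le\max\{w,l\}$. So
Lemma~\ref{lem:calc}(c) applies to $k$ summands with $k_i=k$. It assigns to the
$i$-th term a pair $(w_i,l_i)$ with
\[
\nu_i:=\nu(w_i,l_i)\ge2^{jd}\lambda^{1/2}/8 .
\]
We apply \eqref{eq:nagler} three times with this pair.
\begin{itemize}
\item We have $\|f_i\|_{C^r(I)}\lesssim2^{jr}\lesssim\nu_i^r$. So $f_i$ is
approximated with error $\lesssim2^{jr}\nu_i^{-r/d}\lesssim\lambda^{-r/(2d)}$.
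\item Markov's inequality for polynomials gives
$\|P_i\|_{C^r}\lesssim k^{2r}\lesssim\lambda^{r/3}\lesssim\nu_i^r$. So $P_i$ is
approximated with error $\lesssim\lambda^{r/3}\nu_i^{-r}\lesssim\lambda^{-r/6}$.
\item Both approximants are bounded by a constant $C_1$ on their domains.
Multiplication on $[-C_1,C_1]^2$ is approximated with error
$\lesssim\nu_i^{-r/2}\lesssim\lambda^{-r/4}$.
\end{itemize}
The affine map $t\mapsto(T-t)/\bar\tau$ has coefficients
$\lesssim4^j\lesssim\nu_i^2$. Hence the $i$-th term, as a function of $(t,x)$, is
approximated with error $O(\lambda^{-r/(6d)})$ by a map of size $O(w_i,l_i)$. Sum
over $i<k$ and multiply by $2^{-js}$. This gives $\Psi$ of size $O(w,l)$ with
\[
|u_j-\Psi|\lesssim2^{-js}\lambda^{1/6-r/(6d)}\le2^{-js}\lambda^{-\beta}
\qquad\text{on }Q\cap\{T-t\le\bar\tau\}.
\]
This set has measure $O(4^{-j})$. Clipping at $Bb_j$ does not increase the error
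on it, by \eqref{eq:tail}. On the rest of $Q$ both $u_j$ and $b_j$ vanish. This
proves the estimate. The last assertion follows from
Lemma~\ref{lem:calc}(a),(b), the ReLU formula for clipping, and
$4^j\le\nu(w,l)^2$.
\end{proof}

\begin{theorem}\label{thm:app}
There is $C$ such that for every $u\in\cU_s$ and every architecture $\ell$ with
$\min\{\lmin,L\}\ge C$ some $\theta\in[-1,1]^{\fd(\ell)}$ satisfies
\[
\|u-\cN^\ell_\theta\|_Q^2\le C(\lmin^2L^2\ln\lmin)^{-(2s+2)/d}.
\]
\end{theorem}

\begin{proof}
Let $w,l\ge2$ be integers, and choose $J\in\N_0$ with
$2^{Jd}\le\nu(w,l)<2^{(J+1)d}$. Then $J+1\lesssim\max\{w,l\}$.
Lemma~\ref{lem:calc}(c) with $k_j=2^{(J-j)d/6}$, $0\le j\le J$, gives pairs with
$\nu(w_j,l_j)\ge2^{jd}2^{(J-j)d/2}$. Apply Lemma~\ref{lem:level} to each pair with
$\beta=2(s+2)/d$, and call the resulting maps $\Psi_j$. Then
$f=\sum_j\clip{\Psi_j}{B_0b_j}$ has size $O(w,l)$, and \eqref{eq:tail} gives
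\begin{equation}\label{eq:sum}
\|u-f\|_Q\lesssim2^{-J(s+1)}+\sum_{j=0}^J2^{-j(s+1)}2^{-(J-j)(s+2)}
\lesssim2^{-J(s+1)}.
\end{equation}
The right side is $\lesssim\nu(w,l)^{-(s+1)/d}$. Finally take
$w=\lfloor\lmin/C'\rfloor$ and $l=\lfloor(L-1)/C'\rfloor$ for a large constant
$C'$, and use Lemma~\ref{lem:calc}(d).
\end{proof}

\subsection{Error estimates for architectures of small depth or width}

The second case in the definition of $\fa(\ell)$ is a direct consequence of
\cite{YZ}.

\begin{lemma}\label{lem:shallow}
For every $u\in C^2([0,T]\times\R^d)$ there is $c$ such that for every architecture
$\ell$ some $\theta\in[-c,c]^{\fd(\ell)}$ satisfies
$\|u-\cN^\ell_\theta\|_Q^2\le c\,\lmin^{-4/(d+1)}$.
\end{lemma}

\begin{proof}
We use \cite[Corollary 2.4(3)]{YZ} for the ReLU activation, smoothness $2$, and
dimension $d+1$. It shows that a function in the unit ball of $C^{1,1}(\R^{d+1})$
is approximated on the Euclidean unit ball, with uniform error
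$O(N^{-2/(d+1)})$, by a sum $\sum_{i=1}^Na_i(\langle(y,1),p_i\rangle)_+$ with
$\|p_i\|=1$ and $\sum_i|a_i|\le N$. Splitting the $i$-th neuron into
$\lceil|a_i|\rceil$ copies gives at most $2N$ neurons with parameters in $[-1,1]$.

Apply this with $N=\lfloor\lmin/2\rfloor$ to a cut-off and rescaled extension of
$u$. Undo the scaling and append identity layers of width two. If $\lmin=1$, take
$\theta=0$.
\end{proof}

\section{Upper error bounds for the deep Kolmogorov method}\label{sec:dkm}

We first prove an abstract estimate, Proposition~\ref{prop:oracle}, and then apply
it to fully connected and to multilevel ANNs. In this section $\mu$ is the uniform
distribution on $Q$, and $\hat\mu$ is the empirical distribution of
$Z_1,\dots,Z_{M_1}$. The associated $L^2$-norms are $\|\cdot\|_\mu$ and
$\|\cdot\|_{\hat\mu}$. We put
\[
\Lambda=\ln(eM_1),\qquad \xi_m=\frac1{M_2}\sum_{n=1}^{M_2}Y_{m,n}-u(Z_m).
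\]
For $u\in\cU_s$ the pairs $(Z_m,\xi_m)$ are i.i.d.\ and $\E[\xi_m\mid Z_m]=0$.

\subsection{Estimates for the sample points and the Monte Carlo noise}

The first lemma charges the entropy at scale $\varepsilon$ only with the weight
$\varepsilon\dd\varepsilon$. For this reason wide networks of small amplitude are
cheap.

\begin{lemma}\label{lem:norm}
Let $\cF=(f_\theta)_{\theta\in\Theta}$ be a jointly measurable family of bounded
functions on $Q$ with $\cI(\cF)<\infty$. Every $\Theta$-valued random variable
$\vartheta$ satisfies
\[
\E\|f_\vartheta\|_\mu^2\le18\,\E\|f_\vartheta\|_{\hat\mu}^2+36\,\cI(\cF)/M_1 .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$, take a minimal $\varepsilon$-cover $(f^i)$ of $\cF$, and put
$A_i=\{|f^i|>2\varepsilon\}$. Since $1-e^{-1}\ge1/2$,
\[
\E\exp(-M_1\hat\mu(A_i))=\bigl(1-(1-e^{-1})\mu(A_i)\bigr)^{M_1}
\le\exp(-M_1\mu(A_i)/2).
\]
Jensen's inequality therefore gives
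$\E\max_i(\mu(A_i)-2\hat\mu(A_i))\le2H(\cF,\varepsilon)/M_1$. If
$|f-f^i|\le\varepsilon$ on $Q$, then
$\{|f|>3\varepsilon\}\subseteq A_i\subseteq\{|f|>\varepsilon\}$. Hence
\[
\E\,\mu(|f_\vartheta|>3\varepsilon)\le
2\,\E\,\hat\mu(|f_\vartheta|>\varepsilon)+2H(\cF,\varepsilon)/M_1 .
\]
Multiply by $18\varepsilon$ and integrate over $\varepsilon\in(0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:noise}
For $u\in\cU_s$ and $\bar\tau>0$ we have $\E|\xi_1|\lesssim1$ and
\[
\E\Bigl[\max_{m\le M_1}\xi_m^2\one_{\{T-\bT_m\le\bar\tau\}}\Bigr]
\lesssim\Lambda^{q+1}\bar\tau^\sigma/M_2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:U1} and \eqref{eq:U2}, we have
$|g(x+z)-g(x)|\lesssim\|z\|^\sigma+\|z\|^q$ for $x\in D$ and $z\ne0$. So the
$L^p$-norm of $g(x+W_\tau)-g(x)$ is $\lesssim p^{q/2}\tau^{\sigma/2}$, uniformly in
$p\ge2$ and $\tau\in(0,T]$.

Averaging $M_2$ centred i.i.d.\ variables multiplies the $L^p$-norm by at most
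$2\sqrt{(p-1)/M_2}$; see \cite[Lemma 4.4]{CDGJP}. Conditioning on $Z_m$, we find
that $\xi_m\one_{\{T-\bT_m\le\bar\tau\}}$ has $L^p$-norm
$\lesssim(p^{q+1}\bar\tau^\sigma/M_2)^{1/2}$. The choice $p=2$, $\bar\tau=T$ gives
the first claim. The expected maximum is
$\lesssim M_1^{2/p}p^{q+1}\bar\tau^\sigma/M_2$, and $p=1+\Lambda$ gives the second
claim.
\end{proof}

\subsection{An abstract error estimate}

\begin{prop}\label{prop:oracle}
Let $u\in\cU_s$ and $B\in[\sup_Q|u|,\infty]$. Let $\Theta$ be a compact subset of a
Euclidean space, and let $\cF=(f_\theta)_{\theta\in\Theta}$ be jointly continuous
on $\Theta\times\overline Q$. Let $Q_0,\dots,Q_J$ be a Borel partition of $Q$, and
let $\bar\tau_i>0$ satisfy $T-t\le\bar\tau_i$ on $Q_i$. Then every $\Theta$-valued
random variable $\vartheta$ satisfies
\begin{align*}
\E\|u-\clip{f_\vartheta}{B}\|_Q^2&\lesssim
\inf_{\theta\in\Theta}\|u-f_\theta\|_Q^2+\Opt(\vartheta)
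+\frac{1+\cI(\clip{\cF}{B})}{M_1}\\
&\quad+\frac{\Lambda^{q+1}}{M_1M_2}\sum_{i=0}^J\bar\tau_i^\sigma H_{Q_i}(\cF,1/M_1),
\end{align*}
with a constant independent of $\cF$ and of the partition.
\end{prop}

\begin{proof}
Put $e_m=(f_\vartheta-u)(Z_m)$. On $Q$ we have
$|\clip{f_\vartheta}{B}-u|\le|f_\vartheta-u|$. By Lemma~\ref{lem:norm}, applied to
$\clip{\cF}{B}-u$, it therefore suffices to bound
$\E\|f_\vartheta-u\|_{\hat\mu}^2$.

For every $f$,
\[
\bF(f)-\bF(u)=\|f-u\|_{\hat\mu}^2-\frac2{M_1}\sum_m\xi_m(f-u)(Z_m).
\]
For deterministic $f$ the last sum has mean zero. Comparing $\vartheta$ with a
fixed $\theta\in\Theta$ thus gives
\begin{equation}\label{eq:basic}
\E\|f_\vartheta-u\|_{\hat\mu}^2\le2\|f_\theta-u\|_\mu^2+2\Opt(\vartheta)
+\frac1{M_1}\E\sum_m(4\xi_me_m-e_m^2).
\end{equation}
Let $\varepsilon=1/M_1$, and let $\mathcal A_i$ be a minimal $\varepsilon$-cover of
$\cF-u$ on $Q_i$. For real numbers $y,a$ with $|y-a|\le\varepsilon$ we have
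$4\xi_my-y^2\le4\xi_ma-a^2/2+4\varepsilon|\xi_m|+\varepsilon^2$. So the last term
of \eqref{eq:basic} is at most $M_1^{-1}(C+\sum_i\E V_i)$, where
\[
V_i=\max_{a\in\mathcal A_i}\sum_{m\colon Z_m\in Q_i}
\bigl(4\xi_ma(Z_m)-\tfrac12a(Z_m)^2\bigr).
\]

Define $\xi_m'$ from the same $Z_m$ and independent copies of the Brownian motions.
By Jensen's inequality, replacing $\xi_m$ by $\xi_m-\xi'_m$ does not decrease
$\E V_i$. Given the sample points, these differences are independent and symmetric.
We may therefore multiply them by independent uniform signs $\epsilon_m$.

Condition on everything except the signs, and put
$\Xi=\max_m|\xi_m-\xi_m'|\one_{Q_i}(Z_m)$. If $\Xi=0$, the maximum is not positive.
Otherwise let $\lambda=1/(16\Xi^2)$. For each $a\in\mathcal A_i$, with
$a_m=a(Z_m)\one_{Q_i}(Z_m)$,
\[
\E_\epsilon\exp\Bigl(\lambda\sum_m\bigl(4\epsilon_m(\xi_m-\xi'_m)a_m-\tfrac12a_m^2\bigr)\Bigr)
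\le\exp\Bigl(\bigl(8\lambda^2\Xi^2-\tfrac\lambda2\bigr)\sum_ma_m^2\Bigr)=1 .
\]
The conditional expectation of the maximum is thus at most
$16\Xi^2\ln|\mathcal A_i|$. Lemma~\ref{lem:noise} gives
$\E\Xi^2\lesssim\Lambda^{q+1}\bar\tau_i^\sigma/M_2$, and the claim follows.
\end{proof}

\subsection{Error estimates for fully connected ANNs}

\begin{theorem}\label{thm:plain}
Let $u\in\cU_s$, $M\in\N^2$, $R\ge1$, and $B\in[\max\{1,\sup_Q|u|\},\infty]$. Let
$\ell$ be an architecture, let $\Gamma$ be as in Lemma~\ref{lem:cover}, and let
$\vartheta$ be a random variable with values in $\Theta=[-R,R]^{\fd(\ell)}$. Then
\[
\E\|u-\clip{\cN^\ell_\vartheta}{B}\|_Q^2\lesssim
\fd(\ell)L\ln(R+\lmax)\Bigl[\frac{\min\{B,\Gamma\}^2}{M_1}+\frac{\Lambda^{q+2}}{M_1M_2}\Bigr]
+\inf_{\theta\in\Theta}\|u-\cN^\ell_\theta\|_Q^2+\Opt(\vartheta).
\]
If $\min\{\lmin,L\}\ge C$, the infimum is
$\lesssim(\lmin^2L^2\ln\lmin)^{-(2s+2)/d}$.
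\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:oracle} with the trivial partition and $\bar\tau_0=T$.
On $Q$, clipping these ANNs at $B$ is the same as clipping them at
$\bar b=\min\{B,\Gamma\}\ge1$. Lemma~\ref{lem:cover} gives
\[
\cI(\clip{\cF}{B})\lesssim\bar b^2\,\fd(\ell)L\ln(R+\lmax),\qquad
H(\cF,1/M_1)\lesssim\Lambda\,\fd(\ell)L\ln(R+\lmax).
\]
The last assertion is Theorem~\ref{thm:app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine \eqref{eq:four}, Theorem~\ref{thm:plain}, and Lemma~\ref{lem:shallow}, and
take $c$ sufficiently large.
\end{proof}

\subsection{Error estimates for multilevel ANNs}

\begin{theorem}\label{thm:multi}
For every $\eta\in(0,1)$ there is $\gamma_0$ such that the following holds for each
fixed integer $\gamma\ge\gamma_0$. For all $u\in\cU_s$, $M\in\N^2$, $R\ge1$, and
every random variable $\vartheta$ with values in $\prod_j[-R,R]^{\fd(\ell^j)}$,
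\[
\E\|u-\cM_\vartheta\|_Q^2\lesssim
(\ln(eRM_1))^{q+4}\bigl[\rho_s(M)+M_1^{\eta-1}\bigr]+\Opt(\vartheta).
\]
\end{theorem}

\begin{proof}
Put $\Lambda_R=\ln(eRM_1)$ and $p_j=2^{jd+(J-j)\eta}$. By \eqref{eq:J} we have
$J+1\lesssim\Lambda$ and $p_j\le M_1$. We bound the terms of
Proposition~\ref{prop:oracle} for $\cF=(\cM_\theta)$ and $B=\infty$.

\emph{Approximation.} Apply Lemma~\ref{lem:level} with
$w=2\lceil\sqrt{p_j}\rceil$, $l=2$, and $\beta=(s+2)/\eta$. Here
$\lambda\ge2^{(J-j)\eta}$. If $\gamma_0\ge B_0$ is large, the resulting network is
realized by the architecture $\ell^j$ with parameters in $[-1,1]$. As in
\eqref{eq:sum}, and by the maximality of $J$,
\[
\inf_\theta\|u-\cM_\theta\|_Q^2\lesssim2^{-J(2s+2)}\lesssim\rho_s(M).
\]

\emph{Entropy.} Let $\cF_j$ be the set of possible $j$-th summands in
\eqref{eq:multi}. Its elements are bounded by $2\gamma2^{-js}$, and
$\fd(\ell^j)\lesssim p_j$. Lemma~\ref{lem:cover} gives
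$\cI(\cF_j)\lesssim\Lambda_R4^{-js}p_j$. Since
$H(\cF,\varepsilon)\le\sum_jH(\cF_j,\varepsilon/(J+1))$, we get
\[
\cI(\cF)\le(J+1)^2\sum_j\cI(\cF_j)\lesssim\Lambda_R^4\max_j4^{-js}p_j .
\]

\emph{Noise.} Let $Q_i=Q\cap\{2\tau_{i+1}<T-t\le2\tau_i\}$ for $i<J$, let
$Q_J=Q\cap\{T-t\le2\tau_J\}$, and let $\bar\tau_i=2\tau_i$. The summands with $j>i$
vanish on $Q_i$. Hence $H_{Q_i}(\cF,1/M_1)\lesssim\Lambda_R\sum_{j\le i}p_j$, and
\[
\sum_i\bar\tau_i^\sigma H_{Q_i}(\cF,1/M_1)\lesssim\Lambda_R^3\max_j4^{-j\sigma}p_j .
\]

\emph{Conclusion.} Both maxima are attained at $j=0$ or at $j=J$. At $j=0$ the
value is $2^{J\eta}\le M_1^\eta$. For $j=J$, condition \eqref{eq:J} gives
\[
\frac{2^{J(d-2s)}}{M_1}\le2^{-J(2s+2)},\qquad
\frac{2^{J(d-2)}}{M_1M_2}\le2^{-J(2s+2)} .
\]
The first inequality controls the entropy term, and also the noise term if
$\sigma=s$. The second controls the noise term if $\sigma=1$.
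\end{proof}

In view of \eqref{eq:four}, this proves Theorem~\ref{thm:minimax}(i).

\section{Lower error bounds}\label{sec:low}

We construct families of solutions indexed by signs. They give the lower bound for
ANN approximations in Proposition~\ref{prop:applow} and the lower bound for
arbitrary estimators in Theorem~\ref{thm:low}.

\subsection{Families of test solutions}

Fix $h_0\in(0,1]$ and an open axis-parallel cube $D_0\subseteq D$ of side $h_0$.
Fix $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on
$[1/4,3/4]^d$. Choose $a_0>0$ with $a_0|\partial^\alpha\varphi|\le1/2$ for
$|\alpha|\le2\fm$.

Let $h_0/h\in\N$ and divide $D_0$ into cubes $E=z_E+h(0,1)^d$. Put
$\varphi_E(x)=\varphi((x-z_E)/h)$. Let $\mathcal E_1,\dots,\mathcal E_N$ be
disjoint non-empty groups of these cubes, and attach a sign $e_E\in\{\pm1\}$ to
each cube in a group. For $\iota\in\{0,1\}$, $0<A\le a_0h^s$, and
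$\omega\in\{\pm1\}^N$ define
\begin{equation}\label{eq:test}
\psi_\omega=A\sum_{k=1}^N\omega_k\sum_{E\in\mathcal E_k}e_E\varphi_E,\qquad
g_\omega(x)=\iota x_1+\psi_\omega(x),\qquad u^\omega=u_{g_\omega}.
\end{equation}
In the \emph{simple family} every cube is its own group and $e_E=1$, so that
$N=(h_0/h)^d$. Let $\P_\omega$ be the law of the data $(Z_m,Y_{m,n})$ for
$u=u^\omega$. We write $\operatorname{Ham}$ for the Hamming distance and
$\operatorname{TV}$ for the total variation distance. Sign vectors at Hamming
distance one are called \emph{neighbours}.

\begin{lemma}\label{lem:test}
The following holds with constants that are uniform over all families
\eqref{eq:test}.
\begin{enumerate}[(a)]
\item There is $\kappa>0$ with $\kappa u^\omega\in\cU_s$, and also
$\kappa u^\omega\in\cC$ if $s=4$.
\item There is a measurable $\hat\omega\colon L^2(Q)\to\{\pm1\}^N$ with
$\|f-u^\omega\|_Q^2\gtrsim A^2h^{d+2}\operatorname{Ham}(\hat\omega(f),\omega)$ for
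all $f,\omega$.
\item If $\operatorname{TV}(\P_\omega,\P_{\omega'})\le1/2$ for all neighbours,
then every estimator has mean squared error $\gtrsim NA^2h^{d+2}$ for at least one
of the solutions $\kappa u^\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\partial^\alpha\psi_\omega|\le h^{s-|\alpha|}$ for
$|\alpha|\le2\fm$. Thus $|g_\omega(x)|\le1+\|x\|$ and
\[
|\psi_\omega(x)-\psi_\omega(y)|\lesssim\min\{h^s,h^{s-1}\|x-y\|\}\le\|x-y\|^\sigma .
\]
The linear part of $u^\omega$ does not depend on time, and
$\partial_t=-\frac12\Delta$ on solutions. So the difference in \eqref{eq:U3} is
$\lesssim\min\{h^s,\delta^{\fm}h^{s-2\fm}\}\le\delta^{s/2}$, where we used
$s\le2\fm$. If $s=4$, all first and second derivatives of $u^\omega$ are bounded by
a constant. They are continuous up to $t=0$ and $t=T$, so $u^\omega$ has a
$C^2$-extension by higher order reflection.

(b) For each $k$ pick one $E\in\mathcal E_k$ and put
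$U_k=[T-c_0h^2,T]\times(z_E+h[3/8,5/8]^d)$. If $c_0\in(0,T]$ is a small constant,
then on $U_k$
\[
\omega_ke_E\bigl(u^\omega(t,x)-\iota x_1\bigr)\ge
A\bigl(1-2\P(\|W_{T-t}\|_\infty>h/8)\bigr)\ge A/2 .
\]
Let $\hat\omega_k(f)$ be the sign of $e_E\int_{U_k}(f-\iota x_1)$, with the sign of
$0$ taken as $1$. If $\hat\omega_k(f)\ne\omega_k$, the Cauchy--Schwarz inequality
gives $\int_{U_k}|f-u^\omega|^2\ge A^2|U_k|/4$. The sets $U_k$ are disjoint, so we
may sum over $k$.

(c) Multiplication by $\kappa$ transforms the data bijectively, so it suffices to
consider the $u^\omega$. For neighbours differing in coordinate $k$, the two error
probabilities of $\hat\omega_k(\hat u)$ sum to at least $1/2$. Averaging over
$\omega$ shows that the expected Hamming distance is at least $N/4$ for some
$\omega$. Now apply (b).
\end{proof}

\subsection{Lower bounds for ANN approximations}

Put $\fp(\ell,R)=\fd(\ell)L\ln(R+\lmax)$ and
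$\mathcal D(u;\ell,R)=\inf_{\theta\in[-R,R]^{\fd(\ell)}}\|u-\cN^\ell_\theta\|_Q^2$.
For equal hidden widths $w\ge2$ and fixed $R$ we have
$\fp(\ell,R)=O(w^2L^2\ln w)$.

\begin{prop}\label{prop:applow}
\begin{enumerate}[(i)]
\item For all architectures $\ell$ and all $R\ge1$,
\[
\sup_{u\in\cU_s}\mathcal D(u;\ell,R)\gtrsim\fp(\ell,R)^{-(2s+2)/d}.
\]
\item Let $\ell^{(n)}$ be architectures, let $R_n\ge1$, and let
$0<\varepsilon_n\to0$. Then some $u$ satisfying the hypotheses of
Theorem~\ref{thm:main} has
\[
\sup_n\,\varepsilon_n^{-1}\,\fp(\ell^{(n)},R_n)^{10/d}\,\mathcal D(u;\ell^{(n)},R_n)=\infty .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $\fp=\fp(\ell,R)$, and fix $r>0$ and $f_0\in L^2(Q)$. Take the simple family
with $\iota=0$, $A=a_0h^s$, and $h=h_0/\lceil(C_1\fp)^{1/d}\rceil$, where
$C_1\ge8$ is chosen below. Then $C_1\fp\le N\le2^dC_1\fp$.

The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides at least $2^{N/8}$ sign
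vectors at mutual Hamming distance at least $N/8$. Lemma~\ref{lem:test}(b) gives
$\hat\omega(u^\omega)=\omega$. It then shows that the corresponding functions
$f_0+ru^\omega$ have mutual $L^2$-distance at least $4c_rh^{s+1}$, for some
$c_r>0$.

Suppose that each of them has $\mathcal D\le(c_rh^{s+1})^2$. Then there are at
least $2^{N/8}$ ANNs at mutual $L^2$-distance at least $2c_rh^{s+1}$. By
\eqref{eq:cover} and $\ln\fp\lesssim L\ln(R+\lmax)$, with constants depending on
$r$,
\[
C_1\fp\le N\lesssim\fp+\fd(\ell)\ln N\lesssim\fp\,(1+\ln C_1).
\]
This is false for a large $C_1=C_1(r)$. Hence there is $c_r'>0$, independent of
$f_0$, $\ell$, and $R$, with
\begin{equation}\label{eq:ball}
\max_\omega\mathcal D(f_0+ru^\omega;\ell,R)\ge c_r'\,\fp^{-(2s+2)/d}.
\end{equation}
Taking $f_0=0$ and $r=\kappa$ proves (i).

For (ii) let $s=4$, and let $X$ be the Banach space $C_b^4(\R^d)$ with the norm
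$\max_{|\alpha|\le4}\sup|\partial^\alpha g|$. As in Lemma~\ref{lem:test}(a), each
$u_g$ with $g\in X$ satisfies the hypotheses of Theorem~\ref{thm:main}. For
$i\in\N$, the set of $g\in X$ for which the supremum in (ii) is at most $i$ is
closed. If (ii) were false, these sets would cover $X$. By Baire's theorem one of
them would contain a closed ball, with centre $g_0$ and radius $r>0$, say. This
ball contains all $g_0+r\psi_\omega$. Then \eqref{eq:ball} with $f_0=u_{g_0}$ gives
$c'_r\le i\varepsilon_n$ for all $n$, a contradiction.
\end{proof}

\subsection{Lower bounds for arbitrary estimators}

The law of the noise depends on the unknown terminal condition. The data may
therefore carry information beyond their conditional means, and lower bounds for
regression with Gaussian noise do not apply directly. The next two lemmas compare
the full laws. We write $G_\tau$ for the density of $W_\tau$ and $\mathbf e_1$ for
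the first unit vector.

\begin{lemma}\label{lem:design}
For every $M\in\N^2$ there is a family \eqref{eq:test} with
$\operatorname{TV}(\P_\omega,\P_{\omega'})\le1/2$ for all neighbours and
\[
NA^2h^{d+2}\gtrsim(\ln(eM_1M_2))^{-C}M_1^{-(2s+2)/(d+2)} .
\]
\end{lemma}

\begin{proof}
Put $r=3+\lceil\log_2(M_1M_2)\rceil$ and $k=r^4$. As $S$ ranges over the $2^k$
subsets of $\{0,\dots,k-1\}$, the vector $(\sum_{i\in S}i^p)_{0\le p<r}$ takes at
most $(k^r+1)^r\le(k+1)^{r^2}<2^k$ values. Subtract the indicators of two subsets
with the same vector. This gives $e_0,\dots,e_{k-1}\in\{-1,0,1\}$, not all zero,
with
\begin{equation}\label{eq:moments}
\sum_ie_i\,i^p=0\qquad(0\le p<r).
\end{equation}
For a large constant $C_2$ put
\[
h=\frac{h_0}{k\lceil C_2rM_1^{1/(d+2)}\rceil},\qquad
\varrho=2kh,\qquad A=a_0h^s,\qquad\iota=0 .
\]
Arrange the cubes in $N=(h_0/h)^d/k$ rows of $k$ consecutive cubes in the direction
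$\mathbf e_1$. The cubes of a row whose position $i$ has $e_i\ne0$ form a group,
with signs $e_i$. Then $NA^2h^{d+2}\gtrsim h^{2s+2}/k$, which is of the required
size.

Let $\omega,\omega'$ differ in one row, with first cube $E$. For Borel
$F\colon\R\to[0,1]$ the difference
$\E F(g_\omega(x+W_\tau))-\E F(g_{\omega'}(x+W_\tau))$ equals
\[
\pm\int_E\bigl[F(A\varphi_E(z))-F(-A\varphi_E(z))\bigr]
\sum_ie_i\,G_\tau(z+ih\mathbf e_1-x)\dd z .
\]
Fourier inversion gives $|\partial_1^rG_\tau|\le r!\,\tau^{-(d+r)/2}$. By Taylor's
formula and \eqref{eq:moments}, the inner sum is bounded in absolute value by
$k(kh)^r\tau^{-(d+r)/2}$. So the two laws of a single observation are at total
variation distance at most $(kh/\sqrt\tau)^{d+r}$. This is at most $2^{-r}$ if
$\tau\ge\varrho^2$.

Now let $\tau<\varrho^2$, and let $x$ be at distance at least $r\varrho$ from the
row in the maximum norm. Then $x+W_\tau$ lies in the row with probability at most
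$e^{-r^2/2}\le2^{-r}$, and the same bound follows.

The remaining points $(T-\tau,x)$ have $\mu$-measure
$\lesssim\varrho^2(r\varrho)^d\le(2/C_2)^{d+2}/M_1$. For large $C_2$, the
probability that some sample point is among them is at most $1/4$. Conditioning on
the sample points gives
$\operatorname{TV}(\P_\omega,\P_{\omega'})\le1/4+M_1M_22^{-r}\le1/2$.
\end{proof}

\begin{lemma}\label{lem:hell}
Take the simple family with $\iota=1$ and $A\le a_0\min\{h,h^s\}$. Assume that
$d\ge3$ or $h=h_0$. Then all neighbours satisfy
\[
\operatorname{TV}(\P_\omega,\P_{\omega'})\le
\tfrac14+C\bigl(M_1M_2\ln(4M_1)A^2h^d\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\omega,\omega'$ differ on the cube $E$. For $\lambda\in[-1,1]$ let $g^\lambda$
be obtained from $g_\omega$ by replacing the sign on $E$ by $\lambda$. Write
$z=(z_1,z')$. Then
\[
|g^\lambda(z)-z_1|\le A\le h,\qquad
\tfrac12\le\partial_1g^\lambda\le\tfrac32,\qquad
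|\partial_1^2g^\lambda|\le1/h .
\]
So $g^\lambda(\cdot,z')$ has a smooth inverse $\zeta_\lambda(\cdot,z')$, with
$|\zeta_\lambda(y,z')-y|\le h$ and $\frac23\le\partial_y\zeta_\lambda\le2$.

Fix $\tau\in(0,T]$ and $x\in D$. Put $V=(V_1,V')=x+W_\tau$ and $Y=g^\lambda(V)$.
(For $d=1$ the primed variables are absent.) The pair $(Y,V')$ has the density
\[
\pi_\lambda(y,z')=G_\tau\bigl((\zeta_\lambda(y,z'),z')-x\bigr)\,\partial_y\zeta_\lambda(y,z').
\]
With $\Phi=A\varphi_E/\partial_1g^\lambda$ we have
$\partial_\lambda\zeta_\lambda=-\Phi(\zeta_\lambda,z')$. The score
$S=(\partial_\lambda\ln\pi_\lambda)(Y,V')$ therefore satisfies
\[
S=\frac{V_1-x_1}{\tau}\Phi(V)-\partial_1\Phi(V),\qquad
|S|\lesssim A\Bigl(\frac{|V_1-x_1|}{\tau}+\frac1h\Bigr)\one_E(V).
\]
Let $E'$ be the projection of $E$ to the last $d-1$ coordinates. The function
$\partial_\lambda\pi_\lambda$ is continuous and vanishes for $z'\notin E'$. Hence
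the density $p_\lambda$ of $Y$ may be differentiated under the integral sign, and
its score is $\E[S\mid Y]$. By the conditional Cauchy--Schwarz inequality, its
Fisher information satisfies
\[
\mathcal J_\lambda(\tau,x)=\E\bigl[\E[S\mid Y]^2\bigr]\le
\E\bigl[S^2\,\P(V'\in E'\mid Y)\bigr].
\]
We claim that
\begin{equation}\label{eq:fisher}
\int_D\mathcal J_\lambda(\tau,x)\dd x\lesssim A^2h^d/\tau .
\end{equation}
Since $\int_{\R^d}\one_E(x+W_\tau)\dd x=h^d$, Fubini's theorem gives
$\int_D\E S^2\dd x\lesssim A^2h^d(\tau^{-1}+h^{-2})$. This proves
\eqref{eq:fisher} if $\tau\le h^2$ or $h=h_0$.

Now let $\tau>h^2$ and $d\ge3$. Given $Y=y$, the density of $V'$ is proportional to
its Gaussian density times
$\exp(-(\zeta_\lambda(y,z')-x_1)^2/(2\tau))\,\partial_y\zeta_\lambda(y,z')$.
Because $|\zeta_\lambda-y|\le\sqrt\tau$, this weight varies over $z'$ by at most the
factor $3\exp(1+2|y-x_1|/\sqrt\tau)$. Since also $|Y-V_1|\le\sqrt\tau$, we obtain
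\[
\P(V'\in E'\mid Y)\lesssim e^{2|V_1-x_1|/\sqrt\tau}\,(h/\sqrt\tau)^{d-1}
\le e^{2|V_1-x_1|/\sqrt\tau}\,h^2/\tau .
\]
The variable $(V_1-x_1)/\sqrt\tau$ is standard normal and does not depend on $x$.
The same use of Fubini's theorem now bounds the integral in \eqref{eq:fisher} by
$CA^2h^d(\tau^{-1}+h^{-2})h^2/\tau\lesssim A^2h^d/\tau$. This proves the claim.

By the Cauchy--Schwarz inequality in $\lambda$, the squared Hellinger distance
satisfies
\[
\fh(\tau,x):=\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\dd y\le
\frac12\int_{-1}^1\mathcal J_\lambda(\tau,x)\dd\lambda .
\]
Squared Hellinger distances are subadditive for product measures and dominate
$\operatorname{TV}^2$. Put $\tau_*=T/(4M_1)$. With probability at least $3/4$, all
sample points satisfy $T-\bT_m\ge\tau_*$. Conditioning on the sample points and
using Jensen's inequality gives
\[
\operatorname{TV}(\P_\omega,\P_{\omega'})\le\frac14+
\Bigl(\frac{M_1M_2}{T|D|}\int_{\tau_*}^T\!\int_D\fh(\tau,x)\dd x\dd\tau\Bigr)^{1/2}.
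\]
Inserting \eqref{eq:fisher} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:low}
For all $M\in\N^2$ and every estimator $\hat u$,
\[
\sup_{u\in\cU_s}\E\|u-\hat u\|_Q^2\gtrsim(\ln(eM_1M_2))^{-C}\rho_s(M).
\]
For $s=4$ the same holds with $\cC$ in place of $\cU_4$.
\end{theorem}

\begin{proof}
We obtain each of the three summands of $\rho_s(M)$ from
Lemma~\ref{lem:test}(a),(c). Lemma~\ref{lem:design} gives the third summand.

Put $n=M_1M_2\ln(4M_1)$, and let $c_1>0$ be a sufficiently small constant. In
Lemma~\ref{lem:hell} take $h=h_0$ and $A=c_1n^{-1/2}$. The total variation
distances are then at most $1/2$, and the error is $\gtrsim1/n$. This gives the
first summand.

If $d\ge3$ and $s\ge1$, take instead $h=h_0/\lceil n^{1/(2s+d)}\rceil$ and
$A=c_1h^s$. Again the distances are at most $1/2$, and the error is
$\gtrsim h^{2s+2}\gtrsim n^{-(2s+2)/(2s+d)}$. This gives the second summand. In the
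other cases nothing remains to be shown: the second summand is at most the first if
$d\le2$, and at most the third if $s<1$.
\end{proof}

This proves Theorem~\ref{thm:minimax}(ii). Note also that
$\rho_0(M)\asymp M_1^{-2/(d+2)}$. Up to logarithms and the optimization error,
Theorem~\ref{thm:plain} gives this rate for $s=0$ with fixed large $L$, $R$, $B$
and widths of order $M_1^{d/(2d+4)}$. So for merely measurable terminal conditions,
a single fully connected ANN with clipped output already attains the minimax rate
up to powers of $\ln(eM_1M_2)$, in every dimension.

\end{document}
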